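# Price response of myopic sensing-estimation with quality feedback: A law of demand and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A myopic sensing policy minimizes, in each slot, the mean squared error (MSE) plus a price times the energy spent. This paper asks whether raising the price actually saves resources. The setting is the coordinated scheme of Michelusi and Mitra, with a scalar Gauss–Markov process, finite ambient SNR, and any number of sensors and channels. We prove that a higher price never increases the cumulative number of transmissions, at any time and for any sequence of sensor accuracies. With identical, constant accuracies, the long-term energy and MSE are also monotone and continuous in the price. With fluctuating accuracies, both can move in the wrong direction. Multiplying the price by $\rho>1$ can divide the long-term MSE by up to $1+2/\rho$, and multiply the energy by up to an explicit factor $G(\rho)>1$, where $G(2)\approx1.60$ and $G(\rho)\to\infty$ as $\rho\downarrow1$. The MSE factor is sharp for every $\rho$. The energy factor is sharp for every $\rho$ over finite horizons, and for $\rho\ge2$ in the long term.

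## I. Introduction

In a wireless sensor network, a fusion center (FC) must track a process without exhausting the batteries of its sensor nodes (SNs). An energy budget is commonly enforced by a Lagrange multiplier $\lambda$, which acts as a price and is raised when the network spends too much. For policies that minimize the long-term Lagrangian, an exchange argument shows that a higher price cannot increase the energy or decrease the error [3].

Michelusi and Mitra [1], [2] developed a model in which the FC controls both the number of transmissions and the precision of each measurement. They proposed a *myopic policy* (MP), which minimizes the Lagrangian of the current slot only. The exchange argument does not apply to it, because a measurement declined now may provoke a more expensive one later. They nevertheless proved that the long-term energy and MSE are monotone in $\lambda$ when the SNs are identical and there is no ambient noise [1, Prop. 2]. In that case, at most one SN is active and every transmission resets the variance to the same value. They left the case of nonzero ambient noise unresolved, and used a heuristic in place of the MP when accuracies fluctuate.

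In this paper, we ask *which quantities always respond to the price in the expected direction, and how far the others can move against it*. We consider the coordinated scheme with finite ambient SNR. Two myopic controllers, with prices $\lambda$ and $\rho\lambda$, start from the same variance and face the same accuracies.

- **Transmissions.** The high-price controller has never sent more packets than the low-price one (Theorem 1).
- **Identical, constant accuracies.** The long-term energy and MSE are monotone and continuous in the price (Theorem 2). This settles the case left unresolved in [1].
- **Arbitrary accuracies.** The higher price multiplies the energy by at most $G(\rho)$, and divides the long-term MSE by at most $1+2/\rho$ (Theorems 3 and 4).
- **Sharpness.** A single SN with Markov accuracy approaches both factors (Theorem 5). The exception is the long-term energy for $\rho<2$, whose worst case we determine within a factor of two.

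For instance, doubling the price can raise the long-term energy by 60%, and a 1% increase can multiply it by more than seven.

The closest other work is by Dance and Silander [4]. For a time-invariant scalar filter with two actions, they show that threshold policies generate mechanical words, and prove positivity of the marginal work and indexability. Variance-triggered transmission is also studied in [5], [6]. Davies [7] solves the myopic problem with a linear precision cost and no transmission cost. Budgeted sampling with fixed costs is treated in [8], and the static demand for information in [9].

In contrast to these works, we compare two prices along an arbitrary accuracy sequence, with several unequal SNs of adjustable precision. Periodicity and renewal arguments are then unavailable. We use instead a coupling that measures the difference between two variances in units of break-even packets. Two ingredients are classical: optimizing over estimator weights before allocating precision [10], and the use of balanced sequences [11], [12] in the time-invariant case.

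Sec. II gives the model. Sec. III treats transmissions, and Sec. IV treats energy and MSE. Sec. V evaluates the bounds, and Sec. VI concludes. All proofs are in the Appendices.

## II. System Model

The FC tracks $X_{k+1}=\sqrt\alpha X_k+Z_k$, where $\alpha\in(0,1)$ and the $Z_k\sim\mathcal N(0,1-\alpha)$ are independent. In slot $k$, it learns the accuracy $\gamma_{n,k}\in(0,1]$ of each of $N_S$ SNs, and activates $t_k\le B$ of them, where $B\le N_S$ is the number of channels.

An active SN sends one packet, containing $\gamma_{n,k}X_k$ plus independent Gaussian noise of variance $1/S+1/S_{M,n,k}$. Here $S\in(0,\infty)$ is the ambient SNR, denoted $S_A$ in [1], and the FC chooses the measurement SNR $S_{M,n,k}$. In units of the transmission cost, the SN spends energy $1+\theta S_{M,n,k}$, where $\theta\ge0$. If $\theta=0$, infinite measurement SNR is allowed at no charge.

The prior variance $V_k$ and the posterior variance $\hat V_k$ satisfy

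$$\hat V_k=\hat\nu(V_k,\Lambda_k)\triangleq\frac{V_k}{1+V_k\Lambda_k},\qquad V_{k+1}=\nu(\hat V_k)\triangleq\alpha\hat V_k+1-\alpha,$$

where $\Lambda_k$ is the sum of the local SNRs $\gamma_{n,k}^2SS_{M,n,k}/(S+S_{M,n,k})$ of the active SNs.

Let $c_k$ be the total energy spent in slot $k$. The MP with price $\lambda>0$ minimizes $\hat V_k+\lambda c_k$. A *$\lambda$-trajectory* is a run of this policy from some $V_0\in(0,1]$, with ties broken arbitrarily. We define

$$N_T=\sum_{k<T}t_k,\qquad C_T=\sum_{k<T}c_k,\qquad M_T=\sum_{k<T}\hat V_k,$$

and write $\bar C$ and $\bar M$ for the limits of $C_T/T$ and $M_T/T$ when they exist.

In the *best-$\gamma$ scenario*, all accuracies equal $1$. In the *Markov-$\gamma$ scenario*, they follow finite-state Markov chains.

Throughout, primes mark quantities at a second price $\lambda'$, and

$$\lambda'=\rho\lambda,\qquad\kappa=\sqrt\rho\ge1,\qquad x=\sqrt{\lambda\theta},\qquad x'=\kappa x.$$

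Two trajectories are *coupled* if they have the same $V_0$ and the same accuracy sequence.

## III. Myopic Policy: Transmissions

### A. Structure of the MP

Fix a slot with prior $V$, and order the SNs so that $\gamma_1\ge\gamma_2\ge\cdots$. For $0\le t\le B$, let $w_t(V)$ be the unique positive solution of

$$\frac1w-S\sum_{n\le t}\gamma_n\Big(\gamma_n-\frac xw\Big)^+=\frac1V.\tag{1}$$

Define

$$a_n=S(\gamma_nw_t-x)^+\ \ (n\le t),\qquad F_t=w_t+x\sum_{n\le t}a_n,\qquad\Delta_t=F_{t-1}-F_t.$$

**Proposition 1.** *We have $\Delta_1\ge\dots\ge\Delta_B$. The myopic actions are obtained by choosing $t$ such that $\Delta_i\ge\lambda$ for $i\le t$ and $\Delta_i\le\lambda$ for $t<i\le B$, and activating the $t$ most accurate SNs with $S_{M,n}=a_n/x$. The posterior variance is $w_t(V)$, and the energy is*

$$c=t+\frac x\lambda\sum_{n\le t}a_n.\tag{2}$$

*Proof:* See Appendix A. ∎

This extends [1, Theorem 1] to unequal accuracies. Note that adding an SN changes the precision of all the others.

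### B. Response to the price

**Theorem 1.** *Let $\rho>1$. For every accuracy sequence, coupled trajectories satisfy $N_T'\le N_T$ for all $T$.*

*Proof:* See Appendices B and C. ∎

The high-price controller may send more packets in a given slot, but it can at most recover its earlier deficit. The proof constructs a function $L'$ such that a break-even packet at price $\lambda'$ lowers the variance from $L'(w)$ to $w$. If the deficit is $m$ packets, then $V_k'$ stays below the $m$th iterate of $L'$ at $\kappa V_k$.

**Corollary 1.** *If the accuracy process is stationary, the packet rate $\omega(\lambda)=\lim_T\mathbb E[N_T]/T$ exists and depends neither on $V_0$ nor on tie-breaking. It is continuous and non-increasing in $\lambda$.*

*Proof:* See Appendix C. ∎

## IV. Myopic Policy: Energy and MSE

### A. Best-$\gamma$ scenario

Let $\lambda_{\rm th}=(\sqrt{1+1/S}+\sqrt\theta)^{-2}$ be the price above which no SN is ever activated [1].

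**Theorem 2.** *In the best-$\gamma$ scenario:*

*i) The averages $\bar C(\lambda)$ and $\bar M(\lambda)$, and the limiting empirical distribution of $\hat V_k$, exist. They depend neither on $V_0$ nor on tie-breaking.*

*ii) This distribution is stochastically non-decreasing in $\lambda$.*

*iii) $\bar C$ is continuous and non-increasing, and $\bar M$ is continuous and non-decreasing. If $\theta>0$, both are strictly monotone on $(0,\lambda_{\rm th}]$.*

*Proof:* See Appendix D. ∎

For $\theta>0$, we have $\bar C\to\infty$ as $\lambda\to0$ [1, Prop. 1]. Every positive budget is therefore met by exactly one price, which can be located by bisection. Without ambient noise, the averages jump at certain prices, and [1] fills the gaps by randomizing. Any amount of ambient noise makes this unnecessary.

### B. Markov-$\gamma$ scenario

The next two bounds hold for every accuracy sequence, hence on every Markov sample path. For $\rho>1$, let $G=G(\rho)>1$ solve

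$$\frac G{G+1}+\frac1{\sqrt{G^2-1}}=\sqrt\rho.\tag{3}$$

The left side decreases from $\infty$ to $1$ on $(1,\infty)$, so the solution is unique. We have $G\sim\sqrt{2/(\rho-1)}$ as $\rho\downarrow1$, and $G-1\sim1/(2\rho)$ as $\rho\to\infty$.

**Theorem 3.** *For $\rho>1$, coupled trajectories satisfy $C_T'\le G(\rho)\,C_T$ for all $T$.*

*Proof:* See Appendix E. ∎

**Theorem 4.** *For $\rho>1$, coupled trajectories satisfy, for all $T$,*

$$M_T\le\Big(1+\frac2\rho\Big)M_T'+\frac1{1-\alpha}.$$

*Proof:* See Appendix F. ∎

Neither factor depends on $\alpha$, $S$, $\theta$, $B$ or $N_S$. The following theorem shows that neither can be lowered.

**Theorem 5.** *Fix $\rho>1$ and $\epsilon>0$. Each of the following holds for some $\alpha,S,\theta,\lambda$ and coupled trajectories, with $N_S=B=1$ and an accuracy that follows a cyclic finite-state Markov chain.*

*i) $C_T>0$ and $C_T'/C_T\ge G-\epsilon$, for some $V_0$ and $T$.*

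*ii) $V_0=1$, $\bar C>0$ and $\bar C'/\bar C\ge(1+G)/2-\epsilon$. If $\rho\ge2$, the last bound can be replaced by $G-\epsilon$.*

*iii) $V_0=1$, $\bar C'=\bar C$ and $\bar M/\bar M'\ge1+2/\rho-\epsilon$.*

*Proof:* See Appendix G. ∎

In i) and ii), the high-price controller declines an accurate measurement that needs little energy, and later spends much more on an inaccurate SN. Since $G>1$, no price ratio is large enough to guarantee an energy saving. This effect requires a sensing cost: if $\theta=0$, energy equals the packet count and Theorem 1 applies.

In iii), the low-price controller accepts a poor measurement. This leaves it just confident enough to decline an excellent one in the next slot.

**Remark 1.** The heuristic SCMP of [1] takes its packet counts and measurement SNRs from a simulated best-$\gamma$ trajectory. By Theorem 2, its long-term energy is monotone in the price. It thus has a property that the exact MP lacks.

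## V. Numerical Results

Table I evaluates Theorems 3–5, rounded to two decimals. The entries are suprema over all system parameters and accuracy sequences, so they need not reflect a typical network.

**Table I. Worst-case effect of multiplying the price by $\rho$**

| $\rho$ | $C_T'/C_T$ | $\bar C'/\bar C$ | $\bar M/\bar M'$ |
|---|---|---|---|
| 1.01 | 13.94 | between 7.47 and 13.94 | 2.98 |
| 1.1 | 4.37 | between 2.69 and 4.37 | 2.82 |
| 2 | 1.60 | 1.60 | 2.00 |
| 4 | 1.21 | 1.21 | 1.50 |
| 10 | 1.07 | 1.07 | 1.20 |

## VI. Conclusions

For the coordinated MP with finite ambient SNR, the number of transmissions is monotone in the price on every sample path. Long-term energy and MSE are monotone in the best-$\gamma$ scenario. Under fluctuating accuracies they can move against the price, by factors that depend only on the price ratio. We have not determined the exact long-term energy factor for $\rho<2$, or the best factors for i.i.d. accuracies. The decentralized scheme of [1] is not covered.

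## Appendix A

*Proof of Proposition 1:* Fix the active set. The posterior variance is the least error of a linear estimator:

$$\hat V=\min_a\Big\{\Big(1-\sum\gamma_na_n\Big)^2V+\sum a_n^2\Big(\frac1S+\frac1{S_{M,n}}\Big)\Big\}.$$

Add the sensing charge $x^2\sum S_{M,n}$ and minimize over the SNRs first. This gives $S_{M,n}=|a_n|/x$ and the strictly convex problem

$$\min_a\Big\{\Big(1-\sum\gamma_na_n\Big)^2V+\sum\Big(\frac{a_n^2}S+2x|a_n|\Big)\Big\}.\tag{4}$$

Its optimality conditions are solved by $a_n=S(\gamma_nw-x)^+$ with $w=V(1-\sum\gamma_na_n)$, which is (1) for the given set. Since $a_n^2/S+xa_n=\gamma_na_nw$, the minimum equals $w+x\sum a_n$. The second term is the sensing charge, so the posterior is $w$ and (2) holds.

In a myopic action every active SN has $a_n>0$, since otherwise dropping it saves $\lambda$. If an idle SN were more accurate than an active one, we could exchange them, keep $\gamma_na_n$ fixed, and strictly reduce (4). Hence the best $t$ SNs are used, and $t$ minimizes $F_t+\lambda t$.

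Put $h_n(u)=S[(\gamma_nu-x)^+]^2$. Differentiation and substitution give

$$F_t=\max_u\Big\{2u-\frac{u^2}V-\sum_{n\le t}h_n(u)\Big\},$$

with maximizer $w_t$. For $\tau\in[t-1,t]$, multiply the $t$th summand here and in (1) by $\tau-t+1$, and call the maximizer $w_\tau$. The envelope theorem gives

$$\Delta_t(V)=\int_{t-1}^th_t(w_\tau(V))\,d\tau.\tag{5}$$

Since $w_\tau$ is non-increasing in $\tau$ and $h_{t+1}\le h_t$, the $\Delta_t$ are non-increasing. The description of $t$ follows. ∎

## Appendix B

This appendix concerns a single slot. Variances may take any positive value.

**Lemma 1.**

*a) $w_\tau(V)$ is strictly increasing in $V$, and $w_\tau(V)/V$ is non-increasing and at most $1$. In particular, $w_\tau$ is 1-Lipschitz.*

*b) $w_\tau(V)\le w_\tau'(V)$ and $w_\tau'(\kappa V)\le\kappa w_\tau(V)$.*

*c) If $\Delta_t'(V')\ge\lambda'$ and $\Delta_t(V)\le\lambda$, then $V'\ge\kappa V$.*

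*d) $w_{t-1}(V)-w_t(V)\ge\Delta_t(V)$.*

*Proof:* The left side $H_x(w)$ of (1) is strictly decreasing in $w$, and $wH_x(w)$ is non-increasing and at most $1$. This gives a). Part b) follows from $H_{\kappa x}(w)\ge H_x(w)$ and $H_{\kappa x}(\kappa w)\le H_x(w)/\kappa$.

For c), suppose that $V'<\kappa V$. Then $w_\tau'(V')<\kappa w_\tau(V)$. The integrand of (5) at the high price is thus at most $\kappa^2$ times that at the low price, strictly so wherever it is positive. Since $\Delta_t'(V')>0$, we get $\Delta_t'(V')<\kappa^2\Delta_t(V)\le\lambda'$, a contradiction.

For d), let $D_n$ be the change in $a_n$ when SN $t$ is added, its weight having been zero. For $n<t$ we have $D_n\le0$ and $\gamma_n\ge\gamma_t$. Therefore

$$\gamma_t\sum D_n\ge\sum\gamma_nD_n=(w_{t-1}-w_t)/V\ge0.$$

It follows that $w_{t-1}-w_t=\Delta_t+x\sum D_n\ge\Delta_t$. ∎

Now consider one SN used *alone* at prior $V$, with optimal precision. Put $\beta=x/\gamma$, $\sigma=1/(S\gamma^2)$ and $K=\gamma a$. Proposition 1 gives

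$$K=\frac{(V-\beta)^+}{V+\sigma},\qquad w=(1-K)V,\qquad\Delta=K^2(V+\sigma),\qquad c=1+\frac{\beta K}\lambda.\tag{6}$$

The *threshold* $v$ of this SN is the unique prior at which $\Delta=\lambda$. We denote the corresponding posterior by $\hat v$.

For $y>0$, let $j(y)\in(0,\sqrt S)$ be the unique solution of

$$y=\frac{(\sqrt\theta j+j^2/S)(1+\sqrt\theta j)}{1-j^2/S},$$

and define

$$e(y)=1+\sqrt\theta\,j(y),\qquad L(w)=w+\lambda\,e(w/\lambda).$$

The function $L$ does not depend on $\gamma$. Since $j(y)$ increases, $e$ is non-decreasing and $e(y)/y$ is decreasing. Also, $1\le e(y)\le1+y$. Consequently, every iterate $L^m$, $m\ge0$, satisfies

$$L^m(w)-w\ \text{ is non-decreasing},\qquad L^m(w)/w\ \text{ is non-increasing}.\tag{7}$$

**Lemma 2.** *For an SN used alone, $\Delta-\lambda$ has the sign of $V-L(w)$. If $\Delta\ge\lambda$, then $c\ge e(w/\lambda)$, with equality at the threshold. In particular, $v=L(\hat v)$.*

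*Proof:* If $a=0$, both differences are negative. Otherwise, put $j=a/\sqrt\lambda$, so that $c=1+\sqrt\theta j$ and $\Delta-\lambda=V-w-\lambda c$. From $w(V-w)/V=\gamma aw=xa+a^2/S$, we obtain

$$\frac1{V-w}=\frac1{\lambda(\sqrt\theta j+j^2/S)}-\frac1w.\tag{8}$$

Thus $\Delta-\lambda$ has the sign of

$$\frac1{\lambda c}-\frac1{V-w}=\frac1w-\frac{1-j^2/S}{\lambda(\sqrt\theta j+j^2/S)(1+\sqrt\theta j)},$$

which is the sign of $j-j(w/\lambda)$. For fixed $w$, the value of $V$ in (8) increases with $j$, and equals $L(w)$ at $j=j(w/\lambda)$. ∎

**Lemma 3.** *Suppose that a myopic action at prior $V$ uses $t$ SNs and has posterior $w$.*

*a) Each active SN has $v\le V$ and $\hat v\le w$, and spends at least $e(w/\lambda)$.*

*b) For $0\le s\le t$, there is $U_s$ with $L^{t-s}(U_s)\le V$ and $w_s(U_s)=w$. If $s\ge1$, also $\Delta_s(U_s)\ge\lambda$.*

*c) For $t<i\le B$, the value $w_{i-1}(V)$ is at most the threshold of SN $i$, and $w_{i-1}(V)\le L(w_i(V))$.*

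*Proof:* Let $\Lambda_n$ be the local SNR of active SN $n$. If we freeze some active SNs and absorb their SNRs into the prior, the settings of the others must remain optimal.

Freeze all but SN $n$. It is then worth using alone at the prior $V_{(n)}\le V$ given by $1/V_{(n)}=1/w-\Lambda_n$. Lemma 2 gives a), and also $\Lambda_n\ge\ell(w)$, where $\ell(u)=1/u-1/L(u)$. By (7), $\ell$ is non-increasing.

Define $1/U_s=1/V+\sum_{s<n\le t}\Lambda_n$, so that $w=U_0\le\dots\le U_t=V$. Then

$$1/U_{s-1}-1/U_s=\Lambda_s\ge\ell(w)\ge\ell(U_{s-1}),$$

that is, $U_s\ge L(U_{s-1})$. Freezing SNs $s+1,\dots,t$ gives the other claims in b).

For c), let $u=w_{i-1}(V)$, and let $z\le u$ be the posterior when SN $i$ is used alone at prior $u$. Adding SN $i$ with the first $i-1$ SNs frozen gains at most $\Delta_i\le\lambda$. Hence $u$ is at most its threshold, and $u\le L(z)$ by Lemma 2. Moreover,

$$\frac1z=\frac1u+S\gamma_i\Big(\gamma_i-\frac xz\Big)^+\ge\frac1V+S\sum_{n\le i}\gamma_n\Big(\gamma_n-\frac xz\Big)^+.$$

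By (1), $z\le w_i(V)$. ∎

## Appendix C

The next proposition allows equal prices and different initial variances. We write $\mathcal L=L'$ for the function $L$ at price $\lambda'$.

**Proposition 2.** *Let $\kappa\ge1$. Consider a $\lambda$-trajectory and a $\lambda'$-trajectory with the same accuracies, such that $V_0'<\mathcal L^{m_0}(\kappa V_0)$ for an integer $m_0\ge0$. Put $m_k=m_0+N_k-N_k'$. Then, for every $k$,*

$$m_k\ge0\qquad\text{and}\qquad V_k'<\mathcal L^{m_k}(\kappa V_k).$$

*Proof:* We first show that, for integers $i\ge0$ and $0\le s\le B$,

$$U<\mathcal L^i(\kappa V)\ \Longrightarrow\ w_s'(U)<\mathcal L^i(\kappa w_s(V)).\tag{9}$$

With $y=\kappa V$, Lemma 1a), (7) and Lemma 1b) give

$$w_s'(U)<w_s'(\mathcal L^i(y))\le\frac{\mathcal L^i(y)}y\,w_s'(y)\le\mathcal L^i(w_s'(y))\le\mathcal L^i(\kappa w_s(V)).$$

Suppose now that $V'<\mathcal L^m(\kappa V)$ in some slot, with $m\ge0$. Let $t,t'$ be the packet counts, $w,w'$ the posteriors, and $i=m+t-t'$. We claim that $i\ge0$ and $w'<\mathcal L^i(\kappa w)$.

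*Case $t'\le t$.* Clearly $i\ge0$. Lemma 3c) and (9) give

$$w'\le\mathcal L^{t-t'}(w_t'(V'))<\mathcal L^i(\kappa w).$$

*Case $t'>t$.* Apply Lemma 3b) to the high-price action. Since $\Delta_{t+1}'(U_{t+1})\ge\lambda'$ and $\Delta_{t+1}(V)\le\lambda$, Lemma 1c) gives $U_{t+1}\ge\kappa V$. Hence

$$\mathcal L^{t'-t-1}(\kappa V)\le V'<\mathcal L^m(\kappa V),$$

so $i\ge0$. Next, $\mathcal L^{t'-t}(U_t)\le V'$ implies $U_t<\mathcal L^i(\kappa V)$. Since $w'=w_t'(U_t)$, the claim follows from (9).

Finally, both parts of (7) yield

$$\nu(w')<\alpha\mathcal L^i(\kappa w)+1-\alpha\le\mathcal L^i(\alpha\kappa w+1-\alpha)\le\mathcal L^i(\kappa\nu(w)).$$

This completes the induction. ∎

*Proof of Theorem 1:* Since $V_0'=V_0<\kappa V_0$, take $m_0=0$. ∎

*Proof of Corollary 1:* Let $m=\lceil1/\lambda\rceil$. Since $L^m(V)\ge V+m\lambda>1$, Proposition 2 with $\kappa=1$ shows that two $\lambda$-trajectories with the same accuracies differ by at most $m$ packets in any window.

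Let $A_T(\lambda)$ be the expected count in $T$ slots from $V_0=1$, with ties resolved toward fewer packets. By stationarity, the expected count of any trajectory in any window of length $T$ is within $m$ of $A_T$. All limit points of $\mathbb E[N_n]/n$ thus lie within $m/T$ of $A_T/T$, for every $T$. Hence a common limit $\omega$ exists, and $|\omega-A_T/T|\le m/T$.

Let $\lambda_i\to\lambda$. The functions $w_t$ and $\Delta_t$ are continuous in $(V,\lambda)$, so every subsequential limit of $\lambda_i$-trajectories over $T$ slots is a $\lambda$-trajectory. The counts are bounded, and Fatou's lemma gives $\limsup|A_T(\lambda_i)-A_T(\lambda)|\le m$. Therefore $\limsup|\omega(\lambda_i)-\omega(\lambda)|\le(3m+1)/T$ for every $T$, which proves continuity. Monotonicity follows from Theorem 1. ∎

## Appendix D

*Proof of Theorem 2:* All SNs have the same $v$ and $\hat v$. If $\lambda\ge\lambda_{\rm th}$, then $v\ge1$ and at most one slot is active, so $\hat V_k\to1$ and $\bar C=0$. We may thus restrict to $\lambda\le\lambda_{\rm th}$, where $x<v\le1$. Every trajectory eventually stays in $(x,1]$, an interval invariant under $\nu$ and under

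$$w_t(V)=\frac{V(1+tSx)}{1+tSV}.\tag{10}$$

*Step 1: After a transient, the packet counts of any two windows of equal length differ by at most one.*

This is clear if $t_k$ is eventually constant, so assume otherwise. After the first packet, $\hat V_k\ge\hat v$, by Lemma 3a) and $\nu(w)\ge w$. Whenever $t_k<B$, which happens infinitely often, $\hat V_k\le v$ by Lemma 3c).

The map $\varphi=w_B\circ\nu$ is an increasing contraction, and $\hat V_{k+1}\ge\varphi(\hat V_k)$. Its fixed point is therefore at most $\liminf\hat V_k\le v$, and so $\varphi(v)\le v$. Thus the bound $\hat V_k\le v$ also persists through slots with $t_k=B$.

Eventually $\hat V_k\in[\hat v,L(\hat v)]$. By (7) and $\alpha<1$, any two late priors satisfy

$$V_l\le\nu(L(\hat v))<L(\nu(\hat v))\le L(V_k).$$

Apply Proposition 2, with $\kappa=m_0=1$, to the trajectory shifted by $k$ and by $l$.

*Step 2: The limiting distribution.*

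Let $n_j(k)=t_k+\dots+t_{k-j+1}$. For large $k$, it takes at most two consecutive values, and its time average is $j\omega$. Its limiting law is therefore that of

$$n_j^\omega=\lfloor j\omega+U\rfloor,\qquad U\text{ uniform on }[0,1).$$

For fixed $J$, the late vectors $(n_1(k),\dots,n_J(k))$ are totally ordered coordinatewise. Indeed, $n_i(k)>n_i(l)$ and $n_j(k)<n_j(l)$ would give two windows of length $|i-j|$ whose counts differ by at least two. A law with totally ordered support is determined by its marginals. Hence the joint limiting law is that of $(n_1^\omega,\dots,n_J^\omega)$.

Each map $w_t\circ\nu$ is an $\alpha$-contraction. An infinite sequence $n$ of backward counts thus determines a posterior $W_x(n)$, and the first $J$ counts determine it within $\alpha^J$. It follows that the empirical law of $(t_k,\hat V_k)$ converges to the law of $(n_1^\omega,W_x(n^\omega))$.

By (2), the energy is a continuous function of $(t_k,\hat V_k,\lambda)$, so i) holds. Continuity of both averages follows from Corollary 1 and dominated convergence.

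*Step 3: Stochastic order.*

Let $\lambda<\lambda'\le\lambda_{\rm th}$, so that $\omega\ge\omega'$. We show that, for every $U$,

$$W_x(n^\omega)\le W_{x'}(n^\omega)\le W_{x'}(n^{\omega'}).\tag{11}$$

The first inequality follows from Lemma 1. For the second, we may split $[\omega',\omega]$ at the integers and assume that both rates lie in $[t,t+1]$. Both schedules then use only the counts $t$ and $t+1$.

Use the increasing coordinate

$$\xi(V)=-\int_V^1\frac{du}{u(u-x')}.$$

By (10), $w_t'$ acts on $\xi$ by subtracting $b_t=\log(1+tSx')/x'$, read as $tS$ when $x'=0$. In this coordinate, $\nu$ has slope

$$\frac{\alpha V(V-x')}{\nu(V)(\nu(V)-x')}\in(0,\alpha].$$

Run the last $J$ slots of both schedules from a common state. Put $D_j=n_j^\omega-n_j^{\omega'}\ge0$, with $D_0=0$. By the mean value theorem, the final difference in $\xi$ is

$$-(b_{t+1}-b_t)\sum_{j=1}^J(D_j-D_{j-1})p_j,$$

where $1=p_1\ge p_2\ge\dots\ge0$ are products of slopes. Summation by parts shows that this is non-positive. Letting $J\to\infty$ proves (11), and with it ii) and the monotonicity of $\bar M$.

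If $\theta>0$, the first inequality in (11) is strict whenever $n_1^\omega\ge1$. This has positive probability, since $v<1$ bounds the length of idle periods.

*Step 4: Energy.*

Let $\Phi(V)$ be the maximum of $V-\hat\nu(V,\Lambda)-\lambda'c$ over all actions. It is continuous and non-decreasing. Every trajectory satisfies

$$\lambda'c_k\ge V_k-\hat V_k-\Phi(V_k),$$

with equality on $\lambda'$-trajectories. The function $\Psi(w)=\nu(w)-w-\Phi(\nu(w))$ is strictly decreasing. Averaging over time and using (11),

$$\lambda'\bar C(\lambda)\ge\mathbb E\,\Psi(W_x(n^\omega))\ge\mathbb E\,\Psi(W_{x'}(n^{\omega'}))=\lambda'\bar C(\lambda').$$

The middle inequality is strict if $\theta>0$. ∎

## Appendix E

Fix an SN with thresholds $v$ and $v'$ at the two prices. By Lemma 1c), $v<v'$. Put

$$\delta=(v'-v)/\lambda',\qquad e_*=e(\hat v'/\lambda')=(v'-\hat v')/\lambda'.$$

**Lemma 4.**

*a) $v-\hat v'\le\lambda e_*$. Equivalently, $e_*-\delta\le e_*/\rho$.*

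*b) If $V\le v$ and $V'\ge v'$, then this SN, used alone at prior $V'$ and price $\lambda'$, spends at most $G\max\{1,(V'-V)/\lambda'\}$. In particular, $e_*\le G\max\{1,\delta\}$.*

*Proof:* Let $\Lambda$ be the SNR of the high-price action at $v'$, whose energy is $e_*$. This action is not strictly profitable at prior $v$ and price $\lambda$. Thus $\lambda e_*\ge v-\hat\nu(v,\Lambda)\ge v-\hat v'$, which is a).

For b), it suffices to take $V=v$. Measure variances, $\beta$ and $\sigma$ in units of $\lambda'$. Let $c(d)$ be the energy at $V'=v+d$, where $d\ge\delta$. By (6), $c(d)$ is non-decreasing. Since $c-1=V'-w'-\Delta'$, the function $c(d)-d$ is non-increasing. It is therefore enough to prove $c\le Gd$ at $d=\max\{1,\delta\}$. At this point, $p\triangleq\Delta'\ge1$, and either $d=1$ or $p=1$.

With $K$ taken at the high price, (6) gives

$$\beta'=\frac{c-1}K,\qquad V'+\sigma=\frac p{K^2},\qquad V'=\frac{c-1+p}K.$$

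Since $\sigma>0$, we have $K\le p/(c-1+p)$. The low-price threshold satisfies $v-\beta'/\kappa=\sqrt{v+\sigma}/\kappa$. With $z=dK$, this becomes

$$(\kappa-1)(c-1)+\kappa p=\kappa z+\sqrt{p-z^2/d}.\tag{12}$$

Put $r=\sqrt{1-G^{-2}}$. Equation (3) is equivalent to

$$(\kappa-1)(G-1)+\kappa=\kappa/G+r.\tag{13}$$

It also implies

$$\frac1r=\frac1{\sqrt{G^2-1}}+\frac{\sqrt{G^2-1}}{G+1}<\kappa,\qquad(\kappa-1)Gr=1-\frac{\sqrt{G^2-1}}{G+1}>\frac1{2G^2}.\tag{14}$$

Suppose that $c>Gd$. Then $z<dp/(Gd-1+p)$. In both cases $d=1$ and $p=1$, this gives $z-1/G\le(p-1)/4$, since $(G-1)/G^2\le1/4$.

Subtract (13) from (12), and use the tangent bounds

$$\sqrt y\le r+\frac{y-r^2}{2r},\qquad z^2\ge\frac1{G^2}+\frac2G\Big(z-\frac1G\Big).$$

We obtain

$$(\kappa-1)(c-G)+\kappa(p-1)\le\Big(\kappa-\frac1{rGd}\Big)\Big(z-\frac1G\Big)+\frac{p-1}{2r}+\frac{1-1/d}{2rG^2}.$$

By (14), the first coefficient on the right lies in $(0,\kappa)$, and the right side is at most $\frac34\kappa(p-1)+(\kappa-1)G(d-1)$. Hence $c\le Gd$, a contradiction. ∎

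*Proof of Theorem 3:* Let $d_k=(V_k'-V_k)^+/\lambda'$. The high-price controller could copy the low-price action, and $\hat\nu$ is increasing and 1-Lipschitz in $V$. Therefore

$$c_k'-c_k\le d_k+(\hat V_k-\hat V_k')/\lambda'.\tag{15}$$

Call slot $k$ a *reversal* if $t_k'>t_k$ and $\hat V_k'<\hat V_k$. In every other slot,

$$c_k'-c_k\le d_k-d_{k+1}.\tag{16}$$

If $\hat V_k'\ge\hat V_k$, this follows from (15). Otherwise $t_k'\le t_k$ and $d_{k+1}=0$, and (2) gives $c_k'\le c_k$ because $a_n'\le a_n$ and $x'/\lambda'\le x/\lambda$.

Cut the horizon after each reversal. Every block starts with $V'\le V$, so $d=0$ there and Proposition 2 applies afresh with $m_0=0$. Let $E$ and $E'$ be the energies spent in a block. If it contains no reversal, (16) gives $E'\le E$.

Otherwise, omit the index of its last slot, and let $P$ and $P'$ be the energies spent in the block before that slot. By (16),

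$$P'+d\le P.\tag{17}$$

*Case 1: The high-price controller sends one packet in the block.* Then $t'=1$, $t=0$ and $P'=0$. Proposition 2 gives $P\ge1$, and (17) gives $P\ge d$. By Lemma 4b),

$$E'=c'\le G\max\{1,d\}\le GE.$$

*Case 2: It sends at least two.* Then $E\ge2$ by Proposition 2. Put $O=(\hat V-\hat V')/\lambda'>0$. By (15) and (17), $E'\le E+O$.

Consider SN $t+1$ in the last slot, which only the high-price controller uses. Lemma 3 gives $\hat V\le v$, $\hat V'\ge\hat v'$ and $V'\ge v'$. Hence $O\le e_*-\delta$. If $\delta<1$, Lemma 4 and (14) yield

$$O\le G/\rho<Gr^2=(G^2-1)/G\le2(G-1)\le(G-1)E.$$

If $\delta\ge1$, Lemma 4b) yields $O\le(G-1)\delta$, and it remains to show that $\delta\le E$. When $t=0$, we have $V=\hat V\le v$, so $\delta\le d\le P$. When $t\ge1$, Lemma 3a) and $\hat V>\hat v'$ give

$$E\ge e(\hat V/\lambda)\ge e_*\ge\delta+O>\delta.$$

Thus $E'\le GE$ in every block. ∎

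## Appendix F

*Proof of Theorem 4:* Let $\tilde V_k=w_{\min\{t_k,t_k'\}}(V_k)$. By Lemma 1d),

$$\hat V_k\le\tilde V_k-\lambda(t_k-t_k')^+.\tag{18}$$

We first prove by induction that

$$V_k\le\lambda+(1+1/\rho)V_k',\qquad\tilde V_k\le\lambda+(1+1/\rho)\hat V_k'.\tag{19}$$

The first inequality holds at $k=0$, and the second implies the first in the next slot. Assume the first in slot $k$. If $t_k'>t_k$, apply Lemmas 3 and 4a) to SN $t_k+1$, and use $e(y)\le1+y$:

$$\tilde V_k\le v\le\hat v'+\lambda e(\hat v'/\lambda')\le\lambda+(1+1/\rho)\hat V_k'.$$

If $t_k'\le t_k$, Lemma 1 gives

$$\tilde V_k\le\max\{1,V_k/V_k'\}\,\hat V_k'\le(1+1/\rho+\lambda/V_k')\,\hat V_k'.\tag{20}$$

Since $\hat V_k'\le V_k'$, this proves (19).

Put $Q_k=\tilde V_k-(1+2/\rho)\hat V_k'$. Before the first high-price packet, $Q_k\le0$. Divide the remaining horizon into *runs*, each consisting of a slot in which the high-price controller is active and the slots that follow while it is idle.

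Consider a run of length $J$ starting at slot $s$. Its high-price posteriors are $u_i=\nu^i(\hat V_s')$, a non-decreasing concave sequence. In its later slots,

$$\tilde V_k-\hat V_k'=\alpha(\hat V_{k-1}-\hat V_{k-1}').$$

Hence $Q_{s+i}\le g-2u_i/\rho$ throughout the run, where $g=(\tilde V_s-u_0)^+$.

If $t_s'\le t_s$, then (20) and $V_s'\ge\lambda'$ give $g\le2u_0/\rho$. Every $Q_k$ in the run is then non-positive.

If $t_s'>t_s$, then $g\le(\lambda'+u_0)/\rho$ by (19). Unless this is the final run, another packet follows, so $u_J\ge\lambda'$. Concavity gives $u_i+u_{J-i}\ge u_0+\lambda'$ for $0<i<J$. Therefore

$$\sum_{i<J}Q_{s+i}\le\frac{J(\lambda'+u_0)-2u_0-(J-1)(\lambda'+u_0)}\rho\le\lambda.$$

If it is the final run, then $\lambda'\le V_s'\le1$ gives $Q_{s+i}\le(1-u_i)/\rho\le\alpha^i$.

Summing over runs,

$$\sum_{k<T}Q_k\le\lambda\sum_{k<T}(t_k'-t_k)^++\frac1{1-\alpha}.$$

By Theorem 1, $\sum_{k<T}(t_k'-t_k)^+\le\sum_{k<T}(t_k-t_k')^+$. The result follows from (18). ∎

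## Appendix G

*Proof of Theorem 5:* Measure variances, $\beta$ and $\sigma$ in units of $\lambda'$, so that the two prices in (6) are $1/\rho$ and $1$. We first work in an ideal system, whose time update is $V\mapsto V+\eta$ for a small $\eta>0$. It has three kinds of slots:

- In a *blind* slot, no measurement is available.
- In a *perfect* slot, $\beta=\sigma=0$. A controller whose prior exceeds its price spends energy $1$ and obtains posterior $0$.
- In a *poor* slot, the parameters are as specified below.

Each schedule is periodic. A period starts with a perfect slot that both controllers accept. It ends with enough blind slots to raise both priors above $2$.

*Energy.* Fix $c\in(1,G)$, and give poor slots $\sigma=0$ and $\beta'=c(c-1)$. By (6), the high-price threshold is $c^2$. Above it, the posterior is $c(c-1)$ and the energy exceeds $c$. The low-price threshold exceeds $c^2-1$, because

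$$\kappa(c^2-1)-c(c-1)<\sqrt{c^2-1}$$

is equivalent to $c<G$ by (3). Consider the following cycle.

1. Insert blind slots until $V'\in(1-2\eta,1)$, and then a perfect slot. If $V\ge V'$ and $\eta$ is small, only the low-price controller accepts. It spends $1$.
2. Insert blind slots until $V'\in(c^2,c^2+\eta]$, and then a poor slot. Now $V\in(c^2-1,c^2-1+3\eta)$, so for small $\eta$ only the high-price controller accepts. It spends more than $c$.

A single cycle from a common prior in $(1-2\eta,1)$ has energy ratio above $c$, as needed for i). A period containing one cycle has ratio above $(1+c)/2$.

If $\rho\ge2$, then $G\le G(2)<(1+\sqrt5)/2$, so $c(c-1)<1$. A cycle ends with $\hat V>c^2-1>c(c-1)=\hat V'$, and can therefore be repeated when $\eta$ is small. A period with $R$ cycles has ratio above $(1+Rc)/(1+R)$. Taking $R$ large and $c$ near $G$ gives the ratios in ii).

*MSE.* Let $\theta=0$. For a large integer $n$, put $\eta=1/(n-\frac12)$ and $y=1/\rho-2\eta$. Give poor slots the parameter $\sigma$ defined by

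$$\frac1\sigma=\frac1y-\frac1{y+n\eta}.$$

Their gain is $\Delta(V)=V^2/(V+\sigma)$, and $\Delta(y+n\eta)=n\eta>1$. The interval $I=\{V>1:1/\rho<\Delta(V)<1\}$ thus lies below $y+n\eta$. Its length is bounded away from zero as $n\to\infty$.

After the opening slot, insert blind slots until the common prior lies in $I$. Then repeat $R$ times a poor slot, a perfect slot, and $n-2$ blind slots.

The high-price controller declines the first poor slot and accepts the following perfect one. It continues in this way, since its later priors in these slots are $(n-1)\eta<1$ and $n\eta>1$.

The low-price controller accepts every poor slot, and its priors there increase to the fixed point $y+n\eta$. It declines every perfect slot, where its prior is at most $y+\eta<1/\rho$.

Both controllers spend $R+1$ per period. As $R\to\infty$, their average posteriors tend to $y+(n-1)\eta/2$ at the low price and $(n-1)\eta/2$ at the high price. The ratio tends to $1+2/\rho$ as $n\to\infty$.

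*Realization in the model of Sec. II.* Fix one of these schedules, and let $\zeta\downarrow0$. Take

$$\lambda'=\zeta,\qquad\alpha=1-\zeta\eta,\qquad S=\zeta^{-4},$$

with $\theta=\zeta^3$ in the energy example and $\theta=0$ in the MSE example. In normalized units, the time update is $V\mapsto\alpha V+\eta$ and $\sigma=\zeta^3/\gamma^2$. Also, $\beta'=\zeta/\gamma$ in the energy example and $\beta'=0$ in the MSE example.

Use $\gamma\in[1/2,1]$ for perfect slots, with $\gamma=1$ in the opening slot, and $\gamma\le\zeta^3$ for blind slots. For poor slots, use $\gamma\sim\zeta/(c(c-1))$ in the energy example and $\gamma\sim\sqrt{\zeta^3/\sigma}$ in the MSE example. Choose distinct values within a period, so that the accuracy is a cyclic Markov chain.

For all incoming priors above $2$, including the initial value $1/\zeta$, the opening slot gives posteriors that tend uniformly to zero. A period is finite, and every decision in the ideal system is strict. For small $\zeta$, the same decisions therefore occur in every period, and the variances and energies are uniformly close to their ideal values. The same continuity argument applies to the single cycle used for i). The long-term averages exist because the period map with fixed decisions is a contraction. ∎
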